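# Sampling biconvex ambiguous chance constraints: tight worst-case bounds for every norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of samples needed to ensure that every feasible point of a robust sampled problem satisfies an ambiguous chance constraint. The constraint has risk level $\epsilon$, and the uncertainty set is a Prohorov ball of radius $\beta$ defined by an arbitrary norm on $\mathbf R^m$, $m\ge2$. The constraint function is continuous, convex in the decision and in the parameters separately, and has VC dimension at most $d$. For $0<\epsilon-\beta\le1/64$ and failure probability $\delta\le1/8$, we show that the worst-case sample size is, up to absolute constants,
$$\frac1{\epsilon-\beta}\Big(d\ln\frac{s_d}{\epsilon-\beta}+\ln\frac1\delta\Big).$$
Here $d\,s_d$ is the largest number of exposed points of the Minkowski sum of the unit ball and a polytope with at most $d$ vertices. Thus a bound in terms of the VC dimension exists exactly when the norm is polyhedral. The lower bound applies to every procedure that knows the central measure only through samples, and it uses only linear constraints in two variables. We also construct a second-order cone constraint and a nearly Euclidean norm for which the guarantee fails at every sample size.

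## 1 Introduction

Many decision problems involve a constraint $f(\mathbf x,\mathbf h)\le0$ on a decision $\mathbf x\in\mathcal X\subseteq\mathbf R^n$, where the parameter $\mathbf h\in\mathbf R^m$ is random and its distribution is known only approximately. Erdoğan and Iyengar [13] model this situation by the *ambiguous chance constrained problem*
$$\min\{\mathbf c^T\mathbf x:\mathbf x\in\bar{\mathcal X}_\epsilon\},\qquad \bar{\mathcal X}_\epsilon=\big\{\mathbf x\in\mathcal X:\mathbb Q(f(\mathbf x,\mathbf H)>0)\le\epsilon\ \ \forall\,\mathbb Q\in\mathcal Q\big\}.\tag{1}$$
The set $\mathcal Q$ is the ball of radius $\beta$ around a central measure $\mathbb Q_0$, in the Prohorov metric induced by a norm $\|\cdot\|$. They draw independent samples $\mathbf H_1,\dots,\mathbf H_N$ from $\mathbb Q_0$ and replace $\bar{\mathcal X}_\epsilon$ by the *robust sampled set*
$$\mathcal Y[N,\beta]=\big\{\mathbf x\in\mathcal X:f(\mathbf x,\mathbf z)\le0\text{ whenever }\|\mathbf z-\mathbf H_i\|\le\beta\text{ for some }i\big\}.\tag{2}$$

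Without ambiguity, two kinds of guarantee are available. Calafiore and Campi [7] certify the optimal solution of the sampled problem, using a sample size governed by $n$. De Farias and Van Roy [11] certify all its feasible points, using a sample size governed by the Vapnik-Chervonenkis (VC) dimension of $f$. The second kind is needed if the objective is chosen after the samples are seen, or if the problem is not solved to optimality.

The first guarantee was extended to (1) in [13, Lemma 8] and sharpened by Tseng, Bitar and Tang [21]. The introduction of [13] also announces an extension of the second: a sample size, depending on the VC dimension, for which
$$\mathcal Y[N,\beta]\subseteq\bar{\mathcal X}_\epsilon\tag{3}$$
holds with high probability. However, the corresponding result, [13, Lemma 7], concerns one measure in $\mathcal Q$ that is fixed before sampling. In (3) the measure may depend on the decision. The conclusion of [13] asks for worst-case lower bounds that account for ambiguity. We determine when (3) holds, and at what cost, for constraints that are also convex in $\mathbf h$. Both tractable families in [13, Section 6] have this property.

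The closest work is in adversarially robust learning. Montasser, Hanneke and Srebro [19] show that a class of VC dimension one can have unbounded VC dimension after it is made robust. Filmus et al. [14] give such an example on the line, and exclude the blow-up under definability assumptions. These examples use nonconvex concepts. Bhattacharjee et al. [5] obtain a failure for bounded halfspaces, using specially designed perturbation regions, and ask which joint conditions on concepts and regions prevent it. For halfspaces and norm balls there is no blow-up [10].

On the positive side, Attias, Kontorovich and Mansour [2] show that $K$ perturbations per point cost a factor of order $\ln K$. In our setting their bound applies to a unit ball with $K$ vertices. Recent improper learners avoid this factor [15, 18], but they return a predictor outside the given class and do not certify the decisions in $\mathcal X$.

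Our results assume that $m\ge2$ and that $f$ is continuous and convex in each argument. The matching bounds also assume $0<\epsilon-\beta\le1/64$ and failure probability $\delta\le1/8$.

(a) We give a second-order cone constraint and a norm, both of the type allowed in [13, Section 6], for which (3) fails almost surely for every $N$.

(b) For every norm we determine, up to absolute constants, the worst-case sample size over constraints of VC dimension at most $d$. It is finite exactly when the unit ball is a polytope. The robust sampled set attains it, and no other sample-based procedure improves on it by more than a constant factor.

(c) We evaluate the term that ambiguity adds. After multiplication by $\epsilon-\beta$, it has order $dm$ for the $\mathcal L_\infty$ norm and $d\ln m$ for the $\mathcal L_1$ norm. The order $d\ln K$ is not always correct. For large $d$ the answer is governed by the shadows of the unit ball, and in $\mathbf R^3$ it can be as small as $d\ln\ln K$.

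(d) Enlarging the radius in (2) to $(1+\gamma)\beta$, with $0<\gamma\le1/64$, gives a finite bound for every norm. The added term is then $O(dm\ln(1/\gamma))$. We show that this is tight for the Euclidean norm when $m\ge3$.

Section 3 collects background and defines the sample complexity. Section 4 contains the example. Section 5 proves the main theorem, and Section 6 applies it to particular norms. Section 7 discusses the scope of the results.

## 2 Notation

We write $\mathcal B$ for the closed unit ball of $\|\cdot\|$, $\|\cdot\|_*$ for the dual norm, and $\|\cdot\|_2$ for the Euclidean or Frobenius norm. A vector $\mathbf u$ *exposes* a point of a set if that point is the only maximizer of $\mathbf u^T\mathbf z$ over the set. A vector exposes a point of a Minkowski sum of two compact sets exactly when it exposes a point of each summand. The exposed point of the sum then determines these two points.

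Throughout, $m\ge2$, $d\ge1$, $0<\beta<\epsilon<1$, and
$$\alpha=\epsilon-\beta.$$
We call $f:\mathcal X\times\mathbf R^m\to\mathbf R$ *biconvex* if $\mathcal X$ is closed and convex and $f$ is continuous and convex in each argument. The *violation set*
$$\mathcal V_x=\{\mathbf h:f(\mathbf x,\mathbf h)>0\}$$
is then open and has a convex complement. The VC dimension $d_f$ is the largest size of a set shattered by $\{\mathcal V_x:\mathbf x\in\mathcal X\}$.

## 3 Ambiguous chance constraints and sampling procedures

The facts in this section are standard.

### 3.1 Worst-case violation probability

The Prohorov distance $\rho_p(\mathbb Q,\mathbb Q_0)$ is the infimum of all $\eta$ such that $\mathbb Q(\mathcal A)\le\mathbb Q_0(\mathcal A^\eta)+\eta$ for every Borel set $\mathcal A$. Here $\mathcal A^\eta$ is the closed $\eta$-neighborhood of $\mathcal A$. Formulas of the following kind are known (see, e.g., [4]). We include a proof for completeness.

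**Lemma 1** *For every nonempty open set $\mathcal V$,*
$$\max_{\mathbb Q\in\mathcal Q}\mathbb Q(\mathcal V)=\min\{1,\ \mathbb Q_0(\mathcal V+\beta\mathcal B)+\beta\}.$$

**Proof:** Let $\mathbb Q\in\mathcal Q$ and let $\mathcal F\subseteq\mathcal V$ be compact. Then $\mathbb Q(\mathcal F)\le\mathbb Q_0(\mathcal F+\eta\mathcal B)+\eta$ for all $\eta>\beta$. Letting $\eta\downarrow\beta$ and using inner regularity gives the upper bound.

For the converse, let $\mathbf z_1,\mathbf z_2,\dots$ be dense in $\mathcal V$, let $q=\mathbb Q_0(\mathcal V+\beta\mathcal B)$, and draw $\mathbf H\sim\mathbb Q_0$. If $\mathbf H\in\mathcal V+\beta\mathcal B$, move it to the first $\mathbf z_k$ within distance $\beta$, which exists because $\mathcal V$ is open. Otherwise move it to $\mathbf z_1$ with probability $\min\{1,\beta/(1-q)\}$. The displacement exceeds $\beta$ with probability at most $\beta$, so the resulting law is in $\mathcal Q$. It gives $\mathcal V$ mass $\min\{1,q+\beta\}$. ■

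Consequently,
$$\bar{\mathcal X}_\epsilon=\{\mathbf x\in\mathcal X:\mathbb Q_0(\mathcal V_x+\beta\mathcal B)\le\alpha\}.\tag{4}$$
Also, $\mathbf x\in\mathcal Y[N,r]$ exactly when no sample lies in $\mathcal V_x+r\mathcal B$.

### 3.2 Sample complexity

The empty set is always contained in $\bar{\mathcal X}_\epsilon$, so a lower bound must require that some decisions be retained. We require this only of
$$\mathcal Z_r=\{\mathbf x\in\mathcal X:\mathbb Q_0(\mathcal V_x+r\mathcal B)=0\}.$$
By Lemma 1, $\mathcal Z_\beta=\bar{\mathcal X}_\beta$. An open null set misses the support of $\mathbb Q_0$, so $\mathcal Z_r\subseteq\mathcal Y[N,r]$ almost surely.

**Definition 1 (Sample complexity)** *A procedure of size $N$ maps $N$ independent samples from $\mathbb Q_0$, and possibly an independent random seed, to a set $\widehat{\mathcal Y}\subseteq\mathcal X$. It may depend on all problem data except $\mathbb Q_0$. For $\lambda\ge1$, it is $\lambda$-valid if, for every $\mathbb Q_0$, with probability at least $1-\delta$,*
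$$\mathcal Z_{\lambda\beta}\subseteq\widehat{\mathcal Y}\subseteq\bar{\mathcal X}_\epsilon.$$
*We let $N_\lambda(d)$ be the least $N$ for which every biconvex $f$ with $d_f\le d$ has a $\lambda$-valid procedure of size $N$, and $\infty$ if there is no such $N$.*

In particular, $\mathcal Y[N,\beta]$ is $1$-valid exactly when (3) holds with probability at least $1-\delta$ for every $\mathbb Q_0$.

**Proposition 1 ([6, 16])**

*(a) (Sauer's Lemma) A family of VC dimension at most $d$ has at most $(ez/d)^d$ traces on a set of at most $z$ points, for any $z\ge d$.*

*(b) (Hoeffding's inequality) If $I$ is a uniformly random $N$-subset of $\{1,\dots,2N\}$ and $L$ is a fixed subset, then $\mathbb P(|L\cap I|\le|L|/4)\le e^{-|L|/8}$.*

## 4 A second-order cone constraint for which sampling fails

Let $\mathcal X=\mathbf R^2$ and
$$f(\mathbf x,\mathbf h)=\|\mathbf A\mathbf x+\mathbf b\|_2-\mathbf g^T\mathbf x-t,\qquad \mathbf h=\begin{bmatrix}\mathbf A&\mathbf b\\ \mathbf g^T&t\end{bmatrix}\in\mathbf R^{3\times3}.\tag{5}$$
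This function has finite VC dimension [13, Proposition 2]. A norm is *absolute* if it is unchanged by the entrywise absolute value $\operatorname{abs}(\cdot)$. This is condition (42) of [13].

**Theorem 1** *Fix $\eta>0$ and $0<\beta<1$. There are an absolute norm within a factor $1+\eta$ of the Frobenius norm and a compactly supported $\mathbb Q_0$ with the following property for the constraint (5). For every $N$, almost surely, $\mathcal Y[N,\beta]$ contains a decision that violates the constraint with probability one under some $\mathbb Q\in\mathcal Q$.*

**Remark 1** The proof encodes many subsets in small changes to one convex body, in the spirit of Naszódi and Taschuk [20]. The measure $\mathbb Q$ depends on the samples, so there is no conflict with Lemma 7 of [13].

**Proof:** Let $\mathbf y(\theta)=(\cos\theta,\sin\theta)$ and $\mathbf x_j=\mathbf y(1/j)$, $j\ge1$. For unit vectors $\mathbf y,\mathbf x\in\mathbf R^2$, let $\mathbf E(\mathbf y,\mathbf x)=\frac12(\mathbf y,1)(\mathbf x,1)^T$. Then
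$$\langle\mathbf E(\mathbf y,\mathbf x),\mathbf E(\mathbf y',\mathbf x')\rangle=\tfrac14(1+\mathbf y^T\mathbf y')(1+\mathbf x^T\mathbf x').$$
Let $\mathcal F_1,\mathcal F_2,\dots$ list every nonempty finite union of closed rational subintervals of $[0,1]$ infinitely often. Each $\mathbf x_j$ is isolated from the others, so we can choose $\eta_j\in(0,\eta]$ with $\eta_j\to0$ and
$$(1+\eta_j)(1+\mathbf x_j^T\mathbf x_k)\le2\qquad\text{for all }k\ne j.\tag{6}$$
Define the norm through its dual,
$$\|\mathbf M\|_*=\max\Big\{\|\mathbf M\|_2,\ \sup_j\sup_{\theta\in\mathcal F_j}(1+\eta_j)\big\langle\mathbf E(\mathbf y(\theta),\mathbf x_j),\operatorname{abs}(\mathbf M)\big\rangle\Big\}.$$
The matrices $\mathbf E$ appearing here are nonnegative and have Frobenius norm one. Hence $\|\cdot\|_*$ is an absolute norm within a factor $1+\eta$ of the Frobenius norm, and so is its dual.

Let $\mathbf h(\psi)$ have $\mathbf A=\mathbf 0$, $\mathbf b=\mathbf y(\psi)$, $\mathbf g=\mathbf 0$ and $t=1+2\beta$. Let $\mathbb Q_0$ be its law when $\psi$ is uniform on $[0,1]$. Writing $\mathbf M_y=(\mathbf y,-1)(\mathbf x_j,1)^T$, we have
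$$G_j(\psi):=\max_{\|\mathbf z-\mathbf h(\psi)\|\le\beta}f(\mathbf x_j,\mathbf z)=\max_{\|\mathbf y\|_2=1}\Big\{\mathbf y^T\mathbf y(\psi)-1+\beta\big(\|\mathbf M_y\|_*-2\big)\Big\}.$$
By (6),
$$\|\mathbf M_y\|_*=\max\Big\{2,\ (1+\eta_j)\max_{\theta\in\mathcal F_j}\big(1+\mathbf y(\theta)^T\operatorname{abs}(\mathbf y)\big)\Big\}\le2+2\eta_j.$$
If $\psi\in\mathcal F_j$, the choice $\mathbf y=\mathbf y(\psi)$ gives $G_j(\psi)\ge2\beta\eta_j>0$.

Conversely, suppose $G_j(\psi)>0$, and let $\mathbf y$ be a maximizer. Then $1-\mathbf y^T\mathbf y(\psi)<2\eta_j$. Also $\|\mathbf M_y\|_*>2$, so some $\theta\in\mathcal F_j$ has $1-\mathbf y(\theta)^T\operatorname{abs}(\mathbf y)<2\eta_j$. Since $\mathbf y(\psi)$ is nonnegative, both $\mathbf y(\psi)$ and $\mathbf y(\theta)$ are within $2\sqrt{\eta_j}$ of $\operatorname{abs}(\mathbf y)$. Thus
$$\|\mathbf y(\psi)-\mathbf y(\theta)\|_2<4\sqrt{\eta_j}.\tag{7}$$

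Given samples $\psi_1,\dots,\psi_N$, choose a listed set $\mathcal F$ of length at least $1-\beta$ that contains none of them. For large $j$ with $\mathcal F_j=\mathcal F$, no sample satisfies (7) for any $\theta\in\mathcal F_j$. Hence $\mathbf x_j\in\mathcal Y[N,\beta]$. On the other hand, $\mathbb Q_0(\mathcal V_{x_j}+\beta\mathcal B)\ge1-\beta$, and Lemma 1 completes the proof. ■

## 5 Sample complexity and Minkowski sums

We now fix an arbitrary norm and let the constraint vary.

**Definition 2 (Vertex ratio)** *Let $v_d$ be the supremum, over polytopes $\mathcal P$ with at most $d$ vertices, of the number of exposed points of $\mathcal P+\mathcal B$. Set $s_d=v_d/d$.*

If $\mathcal B$ is a polytope with $K$ vertices, then $1\le s_d\le K$ and $s_1=K$. Otherwise $s_d=\infty$, because a convex body is the closed convex hull of its exposed points.

We call $f$ a *planar linear constraint* if $\mathcal X$ is the unit disc in $\mathbf R^2$ and $f$ is the maximum of finitely many affine functions of $(\mathbf x,\mathbf h)$. Such a constraint is a system of linear inequalities with random right-hand sides.

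**Theorem 2** *Suppose $\alpha\le1/64$ and $0<\delta\le1/8$. For every norm on $\mathbf R^m$, $m\ge2$, and every $d\ge1$,*
$$N_1(d)=\Theta\Big(\frac1\alpha\Big(d\ln\frac{s_d}\alpha+\ln\frac1\delta\Big)\Big),$$
*with absolute constants. In particular, $N_1(d)$ is finite if and only if $\mathcal B$ is a polytope. The set $\mathcal Y[N,\beta]$ attains the upper bound, and planar linear constraints suffice for the lower bound.*

The two halves of the theorem are Lemmas 3 and 7.

### 5.1 The upper bound

Let $\mathcal B$ be a polytope. By convexity, a robust constraint needs to be checked only at the vertices of its ball. Once a decision is known to be feasible on $d-1$ other balls, only $s_d$ of these vertices need to be checked on average.

Fix points $\mathbf h_1,\dots,\mathbf h_{2N}$ and let $S_x=\{i:\mathbf h_i\in\mathcal V_x+\beta\mathcal B\}$. For an index set $A$ and $i\notin A$, let $U(i,A)$ be the set of vertices of $\mathcal B$ that are exposed by some $\mathbf u$ satisfying $\mathbf u^T\mathbf h_i>\mathbf u^T\mathbf h_a$ for all $a\in A$.

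**Lemma 2**

*(a) If $|J|=d$, then $\sum_{i\in J}|U(i,J\setminus\{i\})|\le v_d$.*

*(b) Suppose $A\cap S_x=\emptyset$ and $i\notin A$. Then $i\in S_x$ if and only if $\mathbf h_i+\beta\mathbf w\in\mathcal V_x$ for some $\mathbf w\in U(i,A)$.*

**Proof:** (a) Each pair $(i,\mathbf w)$ counted by the sum gives a different exposed point $\mathbf h_i+\mathbf w$ of $\operatorname{conv}\{\mathbf h_j:j\in J\}+\mathcal B$.

(b) Only the forward implication needs proof. For $A=\emptyset$ it follows from convexity. Otherwise the closed convex set $\mathcal C=\mathbf R^m\setminus\mathcal V_x$ is nonempty. It contains $\mathbf h_a+\beta\mathcal B$ for all $a\in A$, but it does not contain $\mathbf h_i+\beta\mathcal B$. Let $\mathbf u$ strictly separate a point of the last ball from $\mathcal C$, and let $\mathbf w$ be a vertex of $\mathcal B$ maximizing $\mathbf u^T\mathbf w$. Then
$$\mathbf u^T(\mathbf h_i+\beta\mathbf w)>\sup_{\mathbf z\in\mathcal C}\mathbf u^T\mathbf z\ge\mathbf u^T(\mathbf h_a+\beta\mathbf w),\qquad a\in A.$$
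So $\mathbf h_i+\beta\mathbf w\in\mathcal V_x$ and $\mathbf u^T\mathbf h_i>\mathbf u^T\mathbf h_a$. Adding to $\mathbf u$ a small positive multiple of a vector exposing $\mathbf w$ shows that $\mathbf w\in U(i,A)$. ■

The next proof combines double sampling [6] with an averaging argument familiar from randomized geometry [9].

**Lemma 3** *Suppose $\mathcal B$ is a polytope, $f$ is biconvex with $d_f\le d$, and $0<\delta<1$. For every $\mathbb Q_0$, (3) holds with probability at least $1-\delta$ whenever*
$$N\ge\frac{64}\alpha\Big(d\ln\frac{2^{20}s_d}{\alpha^3}+\ln\frac4\delta\Big).$$

**Proof:** Note that $N\ge d$ and $\alpha N\ge8$. Set $r=\alpha N/2$ and $T=16s_d/\alpha$.

Let $E$ be the event that (3) fails. Draw $N$ further samples. Let $E'$ be the event that some set $\mathcal V_x+\beta\mathcal B$ contains none of the first $N$ samples and at least $r$ of the others. By continuity of $f$, both events are projections of $\sigma$-compact sets, and hence measurable. By (4) and Chebyshev's inequality, $\mathbb P(E)\le2\mathbb P(E')$.

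By exchangeability, it suffices to bound the probability of $E'$ when the $2N$ points are fixed and the first sample is indexed by a uniformly random $N$-subset $I$. For $|A|=d-1$, let
$$L(A)=\{i\notin A:|U(i,A)|>T\}.$$
These sets do not depend on $I$, and there are at most $(2eN/d)^d$ choices of $A$.

By Lemma 2(a), the mean of $|U(i,A)|$ over all $(d-1)$-subsets $A\subseteq I$ and all $i\in I\setminus A$ is at most $s_d$. Hence every $I$ contains an $A$ with
$$|L(A)\cap I|\le Ns_d/T=r/8.\tag{8}$$
Suppose $E'$ occurs with witness $\mathbf x$, and take $A\subseteq I$ satisfying (8). There are two cases.

*Case 1: $|L(A)|>r/2$.* Then $|L(A)\cap I|\le|L(A)|/4$. For a fixed $A$, Proposition 1(b) bounds the probability of this by $e^{-r/16}=e^{-\alpha N/32}$.

*Case 2: $|L(A)|\le r/2$.* Then $S_x\setminus L(A)$ has at least $r/2$ elements and misses $I$. Since $A\cap S_x=\emptyset$, Lemma 2(b) shows that this set is determined by $A$ and the trace of $\mathcal V_x$ on
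$$\{\mathbf h_i+\beta\mathbf w:\ i\notin A\cup L(A),\ \mathbf w\in U(i,A)\}.$$
There are at most $2NT$ such points. For a fixed $A$, Proposition 1(a) therefore leaves at most $(2eNT/d)^d$ possibilities for $S_x\setminus L(A)$. Each misses $I$ with probability at most $2^{-r/2}\le e^{-\alpha N/32}$.

With $y=\alpha N/d$, the union bound gives
$$\mathbb P(E)\le4\Big(\frac{2eN}d\Big)^d\Big(\frac{2eNT}d\Big)^de^{-\alpha N/32}=4\Big(\frac{64\,s_d\,(ey)^2}{\alpha^3}\Big)^de^{-\alpha N/32}.$$
Since $ey\le128e^{y/128}$, this is at most $4(2^{20}s_d/\alpha^3)^de^{-\alpha N/64}\le\delta$. ■

### 5.2 The lower bound

We treat all $\lambda\ge1$, since Section 6.2 will need this generality.

**Definition 3 ($\lambda$-system)** *A $\lambda$-system consists of centers $\mathbf p_1,\dots,\mathbf p_M\in\mathbf R^m$ and finite sets $\mathcal U_1,\dots,\mathcal U_M$ of vectors of dual norm one, such that:*

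*(i) $\mathbf u^T\mathbf p_i>\mathbf u^T\mathbf p_j$ for all $\mathbf u\in\mathcal U_i$ and $j\ne i$;*

*(ii) for each $i$, the caps $\{\mathbf b\in\lambda\mathcal B:\mathbf u^T\mathbf b\ge1\}$, $\mathbf u\in\mathcal U_i$, are pairwise disjoint.*

*Its size is $\sum_i|\mathcal U_i|$. It has type $(M,k)$ if $|\mathcal U_i|=k$ for all $i$.*

The vertices of a convex polygon, each with one exposing vector, give systems of type $(M,1)$ for all $M$ and $\lambda$.

For a second example, take finitely many exposed points $\mathbf p+\mathbf w$ of $\mathcal P+\mathcal B$. For each of them, assign a normalized exposing vector to the vertex $\mathbf p$ of $\mathcal P$. When $\lambda=1$, the cap of this vector is $\{\mathbf w\}$. Thus there are $1$-systems with at most $d$ centers and any finite size up to $v_d$.

We first spread the vectors of a system over more centers.

**Lemma 4** *Suppose a $\lambda$-system has at most $d$ centers and size $v$. Then a $\lambda$-system of type $(M,k)$ exists for all positive integers $M,k$ with $M\le v/(2k)-d$.*

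**Proof:** Fix a center $\mathbf p_i$. Choose $\mathbf a$ so that $\mathbf u^T\mathbf a>0$ for at least half of the vectors in $\mathcal U_i$, and discard the others. No two remaining vectors are proportional. So for a generic $\mathbf b$, the slopes $\theta_u=\mathbf u^T\mathbf b/\mathbf u^T\mathbf a$ are distinct.

In order of increasing slope, form $\lfloor|\mathcal U_i|/(2k)\rfloor$ consecutive blocks of $k$ vectors. Let $c_j$ lie strictly between the slopes of blocks $j$ and $j+1$. Put $\mathbf q_1=\mathbf 0$ and $\mathbf q_{j+1}=\mathbf q_j+\mathbf b-c_j\mathbf a$. Since
$$\mathbf u^T(\mathbf q_{j+1}-\mathbf q_j)=(\mathbf u^T\mathbf a)(\theta_u-c_j),$$
every vector in block $j$ exposes $\mathbf q_j$ among these points.

Replace $\mathbf p_i$ by the centers $\mathbf p_i+\eta\mathbf q_j$, one for each block, and do the same for every $i$. Property (i) holds for small $\eta>0$, and (ii) is inherited. There are at least $v/(2k)-d$ new centers, and any excess can be deleted. ■

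Next we turn a system into a constraint. As in [19], different patterns are witnessed by disjoint sets of perturbations. Here these sets are disjoint caps of one convex body, which keeps the constraint convex. A related use of caps on a sphere appears in [5].

**Lemma 5** *Consider a $\lambda$-system with $M\ge2$ centers, whose indices are partitioned into at most $d$ groups $G_g$. Let $\mathcal S_g$ be a family of subsets of $G_g$ that includes $\emptyset$. Suppose each $i\in G_g$ belongs to at most $|\mathcal U_i|$ members of $\mathcal S_g$. Call $S\subseteq\{1,\dots,M\}$ a pattern if $S\cap G_g\in\mathcal S_g$ for all $g$.*

*Then there are a planar linear constraint with $d_f\le d$, points $\mathbf h_0,\dots,\mathbf h_M$, and a decision $\mathbf x_S$ for every pattern $S$, such that for $0\le i\le M$,*
$$\mathbf h_i\in\mathcal V_{x_S}+\beta\mathcal B\ \text{ if }i\in S,\qquad \mathbf h_i\notin\mathcal V_{x_S}+\lambda\beta\mathcal B\ \text{ if }i\notin S.\tag{9}$$

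**Proof:** *Disjoint caps.* Scale the centers to points $\mathbf h_1,\dots,\mathbf h_M$ with $\mathbf u^T(\mathbf h_i-\mathbf h_j)\ge2\lambda\beta$ for all $\mathbf u\in\mathcal U_i$ and $j\ne i$. Put
$$\mathbf h_0=\tfrac12(\mathbf h_1+\mathbf h_2),\qquad \mathcal D_0=\operatorname{conv}\{\mathbf h_1,\dots,\mathbf h_M\}+\lambda\beta\mathcal B.$$
For $\mathbf u\in\mathcal U_i$, let $\ell_u(\mathbf h)=\mathbf u^T(\mathbf h-\mathbf h_i)$.

Write a point of $\mathcal D_0$, in any way, as $\mathbf h=\sum_{j=1}^M\mu_j\mathbf h_j+\beta\mathbf b$ with convex weights $\mu_j$ and $\mathbf b\in\lambda\mathcal B$. If $\ell_u(\mathbf h)\ge\beta$ for some $\mathbf u\in\mathcal U_i$, then
$$1\le\mathbf u^T\mathbf b-2\lambda(1-\mu_i).$$
As $\mathbf u^T\mathbf b\le\lambda$, this forces $\mu_i>1/2$ and $\mathbf u^T\mathbf b\ge1$. The first condition determines $i$, and by (ii) the second then determines $\mathbf u$. Hence the sets $\{\mathbf h\in\mathcal D_0:\ell_u(\mathbf h)\ge\beta\}$ are pairwise disjoint. Moreover, the set for $\mathbf u\in\mathcal U_i$ misses $\mathbf h_j+\lambda\beta\mathcal B$ for every $j\ne i$, including $j=0$.

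Let polytopes $\mathcal D$ decrease to $\mathcal D_0$, and let $\beta'\uparrow\beta$. By compactness, both properties hold for the sets $\{\mathbf h\in\mathcal D:\ell_u(\mathbf h)\ge\beta'\}$, for some polytope $\mathcal D\supseteq\mathcal D_0$ and some $\beta'<\beta$. Fix these.

*The constraint.* For each $i\in G_g$, assign distinct vectors $\mathbf u(i,R)\in\mathcal U_i$ to the sets $R\in\mathcal S_g$ containing $i$. For $R\in\mathcal S_g$ and for a pattern $S$, define
$$\phi_R(\mathbf h)=\max_{i\in R}\ell_{u(i,R)}(\mathbf h)-\beta',\qquad \phi_S=\max_g\phi_{S\cap G_g},$$
with $\phi_\emptyset=-\infty$. The sets $\mathcal W_R=\{\mathbf h\in\mathcal D:\phi_R(\mathbf h)>0\}$, for nonempty $R\in\bigcup_g\mathcal S_g$, are pairwise disjoint.

Write $\mathcal D=\{\psi\le0\}$, where $\psi$ is a maximum of finitely many affine functions. Choose distinct points $\mathbf x_S$ on the unit circle and set
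$$f(\mathbf x,\mathbf h)=\max\Big\{\psi(\mathbf h),\ \max_S\big[\phi_S(\mathbf h)-\Gamma(1-\mathbf x_S^T\mathbf x)\big]\Big\}.$$
Let $\kappa>0$ be an upper bound for all $\phi_S$ on $\mathcal D$. Take $\Gamma$ so large that the subsets $\{\mathbf x:1-\mathbf x_S^T\mathbf x<\kappa/\Gamma\}$ of the disc are pairwise disjoint. Then for every $\mathbf x$ there are a pattern $S$ and a number $\tau\ge0$ with
$$\mathcal V_x\cap\mathcal D=\{\mathbf h\in\mathcal D:\phi_S(\mathbf h)>\tau\}.\tag{10}$$
For $\mathbf x=\mathbf x_S$, the pattern is $S$ and $\tau=0$.

If $i\in S$, choose $\mathbf b\in\mathcal B$ with $\mathbf u(i,S\cap G_g)^T\mathbf b=1$, where $i\in G_g$. Then $\mathbf h_i+\beta\mathbf b\in\mathcal V_{x_S}$. If $i\notin S$, the ball $\mathbf h_i+\lambda\beta\mathcal B$ lies in $\mathcal D$ and misses every cap used by $S$. This proves (9).

*The VC dimension.* Points outside $\mathcal D$ lie in every violation set. Points of $\mathcal D$ outside all the sets $\mathcal W_R$ lie in none. So a shattered set of $d+1$ points would contain two points $\mathbf h\in\mathcal W_R$ and $\mathbf h'\in\mathcal W_{R'}$ with $R,R'$ in the same family $\mathcal S_g$.

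By (10), $\mathbf h\in\mathcal V_x$ exactly when $S\cap G_g=R$ and $\phi_R(\mathbf h)>\tau$. If $R\ne R'$, no violation set contains both points. If $R=R'$ and, say, $\phi_R(\mathbf h)\ge\phi_R(\mathbf h')$, then none contains $\mathbf h'$ without $\mathbf h$. Hence $d_f\le d$. ■

Now arrange the indices $1,\dots,M$ of Lemma 5 in pairs $(j,0),(j,1)$, for $j=1,\dots,M/2$, and fix $q\le2/M$. Call a set $J$ of pairs *usable* if $q|J|>\alpha$ and every choice of one index from each pair in $J$ is a pattern. Draw $N$ independent *labels*. Each label equals $j$ with probability $q$, for $j=1,\dots,M/2$, and equals $0$ otherwise.

**Lemma 6** *Suppose that, with probability greater than $2\delta$, some usable set contains no drawn label. Then the constraint of Lemma 5 has no $\lambda$-valid procedure of size $N$.*

**Proof:** For $\xi\in\{0,1\}^{M/2}$, let $\mathbb Q^\xi$ put mass $q$ on each $\mathbf h_{(j,\xi_j)}$ and the remaining mass on $\mathbf h_0$. The labels determine $N$ independent samples from $\mathbb Q^\xi$.

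Choose $\xi$ uniformly, and obtain $\xi'$ by flipping every coordinate whose label was not drawn. Then $\xi'$ is also uniform and independent of the labels. The two vectors give the same samples and, with the same seed, the same output $\widehat{\mathcal Y}$.

If $J$ is usable and contains no drawn label, let $S=\{(j,\xi'_j):j\in J\}$. By (9) and (4), $\mathbf x_S\in\mathcal Z_{\lambda\beta}$ for the central measure $\mathbb Q^\xi$, while $\mathbf x_S\notin\bar{\mathcal X}_\epsilon$ for the central measure $\mathbb Q^{\xi'}$. So the output is wrong for one of the two measures. For a valid procedure, this has probability at most $2\delta$. ■

The remaining estimates follow the usual rare-point and coupon collector arguments [12, 3].

**Lemma 7** *Suppose $\alpha\le1/64$ and $0<\delta\le1/8$. Suppose some $\lambda$-system has at most $d$ centers and size at least $sd$, where $s\ge1$. Then there is a planar linear constraint with $d_f\le d$ for which every $\lambda$-valid procedure has size*
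$$N\ge\frac1{150\alpha}\Big(d\ln\frac s\alpha+\ln\frac1\delta\Big).$$

**Proof:** We apply Lemmas 5 and 6 three times, using $1-z\ge e^{-2z}$ for $0\le z\le1/2$.

*First,* take a system of type $(2,1)$ and one group, whose family consists of $\emptyset$ and the singletons. Let $q=2\alpha$. The single pair is usable, so validity requires $(1-2\alpha)^N\le2\delta$. Thus
$$N\ge\frac1{4\alpha}\ln\frac1{2\delta}\ge\frac1{6\alpha}\ln\frac1\delta.\tag{11}$$

*Second,* let $l=\lfloor1/(4\alpha)\rfloor\ge1/(8\alpha)$ and take a system of type $(2dl,1)$. Form $d$ groups of $l$ pairs, again with $\emptyset$ and the singletons as families. Let $q=4\alpha/d$. Any set of at least $d/2$ pairs from distinct groups is usable.

Suppose $N\le\frac d{8\alpha}\ln\frac1{32\alpha}$. The number $W$ of undrawn pairs in a group has mean at least $le^{-2qN}\ge4$. Since $(1-2q)^N\le(1-q)^{2N}$, its variance is at most its mean. Hence $\mathbb P(W=0)\le1/4$. By Markov's inequality, with probability at least $1/2>2\delta$, at least $d/2$ groups have an undrawn pair. So validity requires
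$$N>\frac d{8\alpha}\ln\frac1{32\alpha}\ge\frac d{48\alpha}\ln\frac1\alpha.\tag{12}$$

*Third,* suppose $s\ge16$. Let $t=\lfloor\log_{16}s\rfloor$ and $k=2^{2t-1}$. Since
$$\frac{sd}{2k}-d\ge d(4^t-1)\ge2dt,$$
Lemma 4 gives a system of type $(2dt,k)$. Form $d$ groups of $t$ pairs, and let each family contain all subsets of its group. Each index lies in exactly $k$ of these subsets, as Lemma 5 requires. With $q=4\alpha/(dt)$, every set of at least $dt/2$ pairs is usable.

If $N\le dt/(16\alpha)$, the expected number of nonzero labels is at most $dt/4$. So with probability at least $1/2$, at least half the pairs are undrawn. Validity therefore requires $N>dt/(16\alpha)$. Since $t\ge\frac12\log_{16}s$, this gives
$$N\ge\frac{d\ln s}{96\alpha}.\tag{13}$$
If $s<16$, then (13) already follows from (12).

Choose the constraint that gives the largest of the bounds (11), (12) and (13). The result follows because $6+48+96=150$. ■

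**Proof of Theorem 2:** For a polytope, combine Lemma 3 with Lemma 7 for $\lambda=1$ and $s=s_d$. For any other unit ball, Lemma 7 applies with $s$ arbitrarily large. ■

## 6 Sample complexity for particular norms

In this section $\alpha\le1/64$ and $0<\delta\le1/8$. We say that the sample complexity has *price* $\pi$ if it is
$$\Theta\Big(\frac1\alpha\Big(d\pi+d\ln\frac1\alpha+\ln\frac1\delta\Big)\Big)$$
with absolute constants. The last two terms form the classical bound without ambiguity. By Theorem 2, $N_1(d)$ has price $\ln(2s_d)$.

### 6.1 Polyhedral norms and shadows

A *shadow* of $\mathcal B$ is its orthogonal projection onto a hyperplane. The *shadow number* $\sigma$ is the largest number of vertices of a shadow.

**Proposition 2** *If $\mathcal B$ is a polytope with $K$ vertices, then*
$$\frac\sigma2\le s_d\le\min\Big\{K,\ \sigma+\frac1d\binom K{\sigma+1}\Big\}.$$

**Proof:** Let $\mathcal P$ have at most $d$ vertices $\mathbf p_i$. Let $T_i$ be the set of vertices $\mathbf w$ of $\mathcal B$ for which $\mathbf p_i+\mathbf w$ is a vertex of $\mathcal P+\mathcal B$.

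Suppose $\mathbf w\in T_i\cap T_j$ with $i\ne j$. One vector exposes both $\mathbf w$ and $\mathbf p_i$, and another exposes both $\mathbf w$ and $\mathbf p_j$. Some convex combination of the two is orthogonal to $\mathbf p_i-\mathbf p_j$, and it still exposes $\mathbf w$. So $\mathbf w$ is the only preimage of a vertex of the shadow along $\mathbf p_i-\mathbf p_j$. Hence $|T_i\cap T_j|\le\sigma$, and any $\sigma+1$ vertices of $\mathcal B$ lie together in at most one $T_i$. Therefore
$$\sum_i|T_i|\le\sum_i\Big(\sigma+\binom{|T_i|}{\sigma+1}\Big)\le d\sigma+\binom K{\sigma+1}.$$

For the lower bound, let the shadow along a Euclidean unit vector $\mathbf a$ have $\sigma$ vertices, exposed by $\mathbf u_1,\dots,\mathbf u_\sigma\perp\mathbf a$. These vectors are maximized over $\mathcal B$ on pairwise disjoint faces $\mathcal F_j$. Choose $\mathbf b\perp\mathbf a$ with $\mathbf u_j^T\mathbf b>0$ for at least half of the indices $j$. For these $j$ and for $r=1,\dots,d$, put
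$$\mathbf p_r=r\mathbf a-\tfrac12\eta r^2\mathbf b,\qquad \mathbf u_{jr}=\mathbf u_j+\eta r(\mathbf u_j^T\mathbf b)\mathbf a.$$
Then $\mathbf u_{jr}^T\mathbf p_i=\eta(\mathbf u_j^T\mathbf b)(ri-i^2/2)$ is maximized only at $i=r$. For small $\eta>0$, the maximizers of $\mathbf u_{jr}$ over $\mathcal B$ lie in $\mathcal F_j$. A further small perturbation of $\mathbf u_{jr}$ exposes both $\mathbf p_r$ and a vertex of $\mathcal F_j$. This gives at least $d\sigma/2$ vertices of $\operatorname{conv}\{\mathbf p_r\}+\mathcal B$. ■

Thus the number of vertices governs the price at $d=1$, and the shadow number governs it for large $d$. The two can be far apart. By the solution of Moser's shadow problem ([8]; see [17, Theorem 1.4]), the least shadow number of a three-dimensional polytope with $K$ vertices is $\Theta(\ln K/\ln\ln K)$.

**Corollary 1**

*(a) For the norm $\max\{\|\mathbf h\|_\infty,\|\mathbf h\|_1/k\}$, with integer $1\le k\le m$, $N_1(d)$ has price $k\ln(2m/k)$ for every $d$. In particular, the price is $\ln m$ for $\mathcal L_1$ and $m$ for $\mathcal L_\infty$.*

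*(b) For $\mathcal L_p$ with $1<p<\infty$, $N_1(d)=\infty$ for every $d$.*

*(c) If $m=2$ and $\mathcal B$ has $K$ vertices, the price is $\ln(2+K/d)$.*

*(d) There are norms on $\mathbf R^3$, with arbitrarily large numbers $K$ of vertices, whose price is $\ln K$ for $d=1$ and $\ln\ln K$ for $d\ge2^K$.*

**Proof:** (a) The ball has $2^k\binom mk\le(2em/k)^k$ vertices. Its shadow along a coordinate axis has $2^k\binom{m-1}k$ vertices if $k<m$, and $2^{m-1}$ if $k=m$. Both numbers are at least $(2m/k)^{k/2}$. Apply Proposition 2.

(b) These balls are not polytopes.

(c) A sum of two polygons has at most as many vertices as the two summands together. So $\max\{K,d\}\le v_d\le K+d$.

(d) Let $\mathcal T$ be a three-dimensional polytope with $K_0$ vertices and least shadow number, and let $\mathcal B=\mathcal T-\mathcal T$. Then $K_0\le K\le K_0^2$. Each shadow of $\mathcal B$ is the sum of a shadow of $\mathcal T$ and its negative, so $\sigma=O(\ln K/\ln\ln K)$. The cited theorem gives the matching lower bound on $\sigma$. For $d\ge2^K$, Proposition 2 gives $\sigma/2\le s_d\le\sigma+1$. ■

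### 6.2 Enlarging the radius

For a norm that is not polyhedral, one can use a slightly larger radius in (2). This device is called tolerance in robust learning, where upper bounds of order $dm\ln(1/\gamma)$ are known up to logarithmic factors [1, 5]. Lemma 7 shows that this order is necessary in our setting.

**Theorem 3** *Let $\alpha\le1/64$, $0<\delta\le1/8$ and $\lambda=1+\gamma$, with $0<\gamma\le1/64$.*

*(a) For every norm, the price of $N_\lambda(d)$ is $O(m\ln(1/\gamma))$.*

*(b) For the Euclidean norm, the price is $m\ln(1/\gamma)$ if $m\ge3$, and $\ln\big(2+1/(d\sqrt\gamma)\big)$ if $m=2$.*

*The set $\mathcal Y[N,\lambda\beta]$ attains the upper bounds.*

**Proof:** Let $\mathcal B'$ be a symmetric polytope with $\mathcal B\subseteq\mathcal B'\subseteq\lambda\mathcal B$, and mark the sets defined by its norm with a prime. Then $\mathcal Y[N,\lambda\beta]\subseteq\mathcal Y'[N,\beta]$, and $\bar{\mathcal X}'_\epsilon\subseteq\bar{\mathcal X}_\epsilon$ by (4). So Lemma 3, applied to $\mathcal B'$, gives an upper bound.

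(a) The unit sphere has a $(\gamma/\lambda)$-net of at most $(3+2/\gamma)^m$ points. Its symmetric convex hull contains $(1-\gamma/\lambda)\mathcal B=\mathcal B/\lambda$. Take $\mathcal B'$ to be $\lambda$ times this hull.

(b) If the caps of two Euclidean unit vectors $\mathbf u,\mathbf u'$ meet, then $2\le\lambda\|\mathbf u+\mathbf u'\|_2$. Hence
$$\|\mathbf u-\mathbf u'\|_2^2\le4-4/\lambda^2<8\gamma.\tag{14}$$

Let $m\ge3$. Take a maximal $\sqrt{8\gamma}$-separated subset $\mathcal W$ of the open unit ball of $\mathbf R^{m-2}$. Comparing volumes gives
$$|\mathcal W|\ge(8\gamma)^{-(m-2)/2}\ge\gamma^{-m/12}.$$
Choose distinct unit vectors $\mathbf a_1,\dots,\mathbf a_d\in\mathbf R^2$ and set
$$\mathbf p_i=(\mathbf a_i,\mathbf 0),\qquad \mathcal U_i=\Big\{\big(\sqrt{1-\|\mathbf w\|_2^2}\;\mathbf a_i,\ \mathbf w\big):\mathbf w\in\mathcal W\Big\}.$$
By (14), this is a $\lambda$-system of size $d|\mathcal W|$. Lemma 7 now matches part (a).

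Let $m=2$. We may take $\mathcal B'$ to be a circumscribed regular polygon with an even number $K=O(\gamma^{-1/2})$ of vertices. Its vertex ratio is at most $1+K/d$. Conversely, by (14), a single center carries a $\lambda$-system of size $\Omega(\gamma^{-1/2})$. Apply Lemma 7 to this system or to one of type $(d,1)$, whichever is larger. ■

## 7 Conclusion

The guarantee for the whole feasible set of a sampled problem does not extend to Prohorov ambiguity on the strength of the VC dimension alone. For biconvex constraints it extends exactly when the norm is polyhedral. In the parameter range considered, the extra cost is then of order $d\ln(2s_d)/(\epsilon-\beta)$, and the robust sampled set is optimal up to a constant factor. The guarantee of [13] for the optimal solution under a fixed objective is unaffected.

Our matching bounds are worst cases over all constraints of a given VC dimension, and the linear systems that attain them have many rows. A particular family can behave much better, as single affine constraints do [10]. We have not determined the sharp dependence on the number of rows.

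Theorem 1 uses a specially constructed norm. It remains to characterize the norms for which the second-order cone family (5) itself has finite sample complexity.
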